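# Scrambled Expander Autoencoders: Learned Signs Are Worth at Most a Rank-O(d) Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An Expander sparse autoencoder (SAE) trains an $m\times n$ decoder on a fixed random mask with $d$ entries per column. We ask what happens to its reconstruction error if every learned weight is given a fresh random sign. In the proportional regime, with flat columns and bounded codes, we prove that a correction of rank $O(d)$ repairs the damage. The $O(d)$ leading principal components of the data, the scrambled decoder, and $O(d)$ free code directions together match the trained decoder to any fixed accuracy, with errors clipped at any fixed level. This holds for every activation distribution with finite second moment, for all weightings of the mask at once, and for every degree between a constant and a constant multiple of $m$. The order $d$ of the rank is optimal. Thus, for $1\ll d\ll m$, the decoder cannot exploit features whose variance is spread over many more than $d$ directions, except through the magnitudes of coordinates. The proof extends Lindeberg's replacement method to matrices whose entries are chosen adversarially after their support is drawn.

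## 1 Introduction

The superposition hypothesis holds that a network activation is a sparse combination of feature directions (Elhage et al., 2022). SAEs are meant to find these directions, and low reconstruction error is the usual evidence that they have done so. Such evidence needs a baseline, because a large random dictionary also approximates arbitrary vectors to some accuracy.

Mendoza-Smith (2026) introduced Expander SAEs, which store $dn$ decoder weights in place of $mn$, and measured how fidelity varies with $d$. The theory in that paper concerns activations generated by the decoder itself. In practice the activations come first, and the mask is drawn independently of them. This leaves a basic question open: **how much better than random can training make a decoder on such a mask?**

We answer it by comparing a trained decoder with its *scrambled* copy, which keeps the mask and the magnitudes but has independent random signs. Our results are as follows.

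- **Scrambling theorem.** Every flat decoder on a random mask is matched by its scrambled copy plus a correction of rank $O(d)$ (Theorem 3.1).
- **Error floor.** When few atoms are active, delocalised variance outside the $O(d)$ leading principal components remains almost entirely unexplained. This includes data that a dense SAE reconstructs exactly (Corollary 4.1).
- **Optimal rank.** Training can emulate a rank proportional to $d$, so a correction of rank $o(d)$ does not suffice (Proposition 4.2).

**Related work.** The closest results are universality theorems for random optimisation problems. Lindeberg's method shows that the optimum is insensitive to the law of independent matrix entries (Chatterjee, 2006), and that sparse random matrices of large degree behave like dense ones (Korada and Montanari, 2011; Dembo et al., 2017). Dudeja et al. (2024) allow nearly deterministic matrices, for convex regression with a random signal. In our theorem the weights may be any function of the mask and the data, the data are arbitrary, and decoding need not be convex. We know of no earlier comparison with this uniformity.

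Within dictionary learning, sparse atoms appear in the double-sparsity model (Rubinstein et al., 2010), and Nakanishi-Ohno et al. (2016) analyse approximation by untrained dense dictionaries. The bounds of Gribonval et al. (2015) control overfitting rather than the best attainable error. Peng et al. (2026) show, under regularity assumptions, that dictionaries with too few columns still recover the most prevalent features. We study the effect of too few entries per column.

## 2 Background

Let $h\in\mathbb R^m$ be a random activation with law $\mu$, scaled so that $\mathbb E\|h\|_2^2\le m$. We work in the proportional regime $m\le n\le\kappa m$.

The mask $M\in\{0,1\}^{m\times n}$ has independent columns, each supported on a uniformly random $d$-subset of $[m]$. A decoder is **$\beta$-flat on $M$** if
$$
|W_{ij}|\le \beta M_{ij}/\sqrt d\qquad\text{for all }i,j.
$$
For unit columns this is the flatness assumption in the recovery theorems of Mendoza-Smith (2026).

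Codes lie in a compact set $\mathcal X\subseteq[-B,B]^n$ containing $0$. The main example is the set of $k$-sparse vectors in this cube, with or without a nonnegativity constraint. When $k/m$ is fixed, the natural coefficient size $\sqrt{m/k}$ is a constant. Both $\mu$ and $\mathcal X$ are fixed before $M$ is drawn.

The error of a decoder is
$$
\operatorname{err}(W)=\inf_{b\in\mathbb R^m}\frac1m\,\mathbb E\min_{x\in\mathcal X}\|h-b-Wx\|_2^2\ \le 1 .
$$
It is a lower bound on the error of every encoder with outputs in $\mathcal X$, amortised or iterative.

## 3 Scrambled Expander SAEs

Write $W^\sigma=(\sigma_{ij}W_{ij})$, where the $\sigma_{ij}$ are independent uniform signs. Fix an eigenbasis of $\mathbb E hh^\top$, let $P_s$ project onto its $s$ leading vectors, and put $h_\perp=(I-P_s)h$.

Given a subspace $V\subseteq\mathbb R^n$, the scrambled model reconstructs $h$ as
$$
\hat h=P_sh+W^\sigma(x+v),\qquad x\in\mathcal X,\ v\in V. \tag{1}
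$$
The term $v$ generalises the decoder bias. For example, it can subtract the mean of a nonnegative code. With $\ell_K(u)=\min\{u^2,K^2\}$, define
$$
\operatorname{scr}_{s,V}(W)=\frac1m\,\mathbb E_{\sigma,h}\inf_{x\in\mathcal X,\,v\in V}\ \sum_{i=1}^m\ell_K\big((h_\perp-W^\sigma(x+v))_i\big).
$$
The subspace $V$ is fixed before the signs are drawn.

**Theorem 3.1 (Scrambling).** *For all $\kappa,\beta,B,K\ge1$ and $\eta>0$ there is a constant $C$ with the following property. Let $C\le d\le m/C$, and let $\mu$ and $\mathcal X$ be as in Section 2. With probability at least $1-e^{-n}$ over $M$, every $\beta$-flat decoder $W$ on $M$ admits an integer $s\le Cd$ and a subspace $V$ of dimension at most $s$ such that*
$$
\operatorname{scr}_{s,V}(W)\le\operatorname{err}(W)+\eta .
$$

For unit columns with $\beta=1$, the matrix $W^\sigma$ is an untrained decoder, so the theorem bounds the whole benefit of training. For $\beta>1$ it retains the learned magnitudes.

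Under a moment assumption, the clipping can be moved from the loss to the output.

**Corollary 3.2 (Squared error).** *Suppose also that $\mathbb E\sum_i h_i^4\le B^4m$. If each coordinate of (1) is clipped to $[-K/2,K/2]$, the scrambled model attains mean squared error per coordinate at most $\operatorname{err}(W)+\eta+16B^4/K^2$.*

All proofs are in Appendix A. Lindeberg's method inserts matrix entries one at a time and uses their zero means to cancel the first-order terms. Trained weights give no such cancellation. We instead remove a low-rank part of the code and penalise the covariance of what remains. This makes the gradient of the objective small at most matrix positions. The weights and the low-rank part can be described with $O(dn)$ bits, which is too little to predict where the next entry of the mask lies. Most entries therefore land where the gradient is small, and their signs do not matter.

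The theorem is asymptotic in nature. Our constant $C$ is of tower type, so it does not certify any particular trained model, such as one with $d=7$. The scrambled model also uses optimal decoding, and we do not claim that it has an efficient encoder.

## 4 Consequences for the storage–fidelity frontier

### 4.1 Features outside the leading principal components go unused

For every diagonal sign matrix $D$, the matrices $DW^\sigma$ and $W^\sigma$ have the same law. Hence $\operatorname{scr}_{s,V}(W)$ is unchanged if each coordinate of $h_\perp$ receives an independent random sign on every token. The benchmark in Theorem 3.1 thus cannot distinguish $h_\perp$ from noise with the same coordinate magnitudes.

**Corollary 4.1 (Error floor).** *Suppose that all vectors in $\mathcal X$ are $k$-sparse. On the event of Theorem 3.1, every $\beta$-flat decoder satisfies*
$$
\operatorname{err}(W)\ge\min_{s\le Cd}\frac1m\mathbb E\sum_i\min\Big\{(h_\perp)_i^2,\frac{K^2}2\Big\}-C_*K^2\sqrt{\frac{k\log(en/k)+Cd}{m}}-\eta ,
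$$
*where $C_*$ is an absolute constant.*

As an example, let $h=Ux$, where $U$ is an orthogonal matrix with entries $\pm1/\sqrt m$, and $x$ has independent uniform values $\pm\sqrt{m/k}$ on a uniformly random $k$-set. A dense SAE has error zero. Here $\mathbb Ehh^\top=I$ and $\mathbb Eh_i^4\le3$. Using the standard eigenbasis, the first term of the bound is at least $(1-Cd/m)(1-3/(2K^2))$. Take $K$ large, then $k/m$ and $\eta$ small, and then $1\ll d\ll m$. The best flat Expander SAE explains an arbitrarily small share of the variance.

### 4.2 A correction of rank proportional to $d$ is necessary

**Proposition 4.2 (Optimal rank).** *Fix $\kappa$ and take $K=2$. Let $m$ be a power of two, let $k/m$ be sufficiently small in terms of $\kappa$, and suppose that $r=\lfloor kd/(32m)\rfloor\ge1$. Let $\mathcal X$ consist of the $k$-sparse vectors with entries bounded by $\sqrt{m/k}$. There is a law $\mu$ such that:*

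1. *with probability at least $1/2$, some $1$-flat decoder on $M$ has $\operatorname{err}(W)\le1/8$;*
2. *every decoder has $\operatorname{scr}_{s,V}(W)\ge1/4$ whenever $\dim V\le s\le r/2$.*

A correction of rank $\Theta(d)$ has $\Theta(dn)$ parameters, the same order as the Expander SAE. This agrees qualitatively with the finding of Mendoza-Smith (2026) that dense decoders with only $dn/m$ columns are competitive with Expander SAEs on the larger models tested.

## 5 Conclusion

On a random mask, the learned signs of a flat decoder are worth at most a correction of rank $O(d)$, and on some data they are worth that much. To benefit from the signs of features spread over a constant fraction of the activation space, such a decoder of large degree needs $d=\Omega(m)$. The model (1) is therefore a natural control for experiments with masked decoders. We leave open practical constants, columns that are not flat, unbounded codes, and the regime $n/m\to\infty$.

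## A Theory for scrambled decoders

We first collect three facts about the mask. We then decompose an arbitrary encoder, introduce a smooth version of the reconstruction problem, and interpolate between the trained and scrambled decoders.

Put $N=dn$ and assume $d\le m/2$. Constants in $O(\cdot)$ depend only on $\kappa,\beta,B,K$. We write $\|A\|_{p\to q}$ for operator norms and set
$$
\omega(u)=u^2\min\{|u|/\sqrt d,\,1\}.
$$
This function satisfies $\omega(u+u')\le8\omega(u)+8\omega(u')$.

### A.1 A random mask avoids predictable sets

Generate $M$ by giving each column $d$ *slots* and filling them with a uniformly random ordered list of distinct rows. A filled slot $e$ is identified with its position $(i,j)$.

Declare a fixed set of slots *hidden* and condition on the rows of the others. If $Y$ counts the hidden slots that land in a given set $\mathcal A\subseteq[m]\times[n]$, then
$$
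\mathbb Ee^{\lambda Y}\le\exp\big(2e^\lambda d|\mathcal A|/m\big)\qquad(\lambda\ge0). \tag{2}
$$
Indeed, each column draws at most $d$ rows without replacement from at least $m/2$ rows. Sampling with replacement can only increase the exponential moment (Hoeffding, 1963, Theorem 4).

The first lemma is a compression argument in the style of Littlestone and Warmuth (1986). A *rule* specifies a set of hidden slots and, for each $t\in[0,1]$, a set $\mathcal A_t\subseteq[m]\times[n]$. This set is a measurable function of $t$ and of the rows of the slots that are not hidden.

**Lemma A.1 (Prediction bound).** *Let $\mathcal R$ be a finite family of rules whose sets always have size at most $e^{-\lambda}mn$, where $\lambda>0$. Let $Y_t$ be the largest number, over all rules, of hidden slots landing in $\mathcal A_t$. With probability at least $1-e^{-N}$,*
$$
\int_0^1Y_t\,dt\le\frac{\log|\mathcal R|+3N}{\lambda}.
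$$

*Proof.* By (2), $\mathbb Ee^{\lambda Y_t}\le|\mathcal R|e^{2N}$. Jensen's inequality gives the same bound for $\mathbb E\exp(\lambda\int Y_t\,dt)$. Apply Markov's inequality. ∎

Call $X\in\mathbb R^{m\times n}$ a *correlation matrix* if $X_{ij}=u_i\cdot v_j$ for vectors in the unit ball of a Hilbert space.

**Lemma A.2 (Large correlations are rare).** *With probability at least $1-e^{-2n}$, every correlation matrix with $\sum_{ij}X_{ij}^2\le mn/d$ satisfies*
$$
\#\{e\in M:\sqrt d\,|X_e|>2^q\}\le500(q+2)4^{-q}N\qquad\text{for all integers }q\ge0.
$$

*Proof.* Put $a=2^q/\sqrt d$. We may assume $a\le1$. Let $p=\lceil80(q+2)/a^2\rceil$. Each assignment of vectors in $\{\pm1\}^p$ to the $m+n$ rows and columns defines a set $\mathcal A$, consisting of the pairs whose inner product exceeds $7ap/16$ in absolute value.

Apply (2) with all slots hidden and $\lambda=1$. A union bound over the at most $4^{np}$ assignments and over $q$ shows that, with probability at least $1-e^{-2n}$, all these sets satisfy
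$$
|M\cap\mathcal A|\le6d|\mathcal A|/m+2np. \tag{3}
$$

Now fix $X$. Adding orthogonal components makes its vectors unit vectors without changing $X$. Assign to each vector the signs of $p$ independent Gaussian projections, as in Goemans and Williamson (1995). The product of the signs for $i$ and $j$ has mean $\frac2\pi\arcsin X_{ij}$, whose absolute value lies between $\frac2\pi|X_{ij}|$ and $|X_{ij}|$.

By Hoeffding's inequality, a pair with $|X_{ij}|>a$ is omitted from $\mathcal A$ with probability at most $2e^{-pa^2/57}\le4^{-q}/8$. A pair with $|X_{ij}|\le a/4$ is included with at most the same probability. At most $16\cdot4^{-q}mn$ pairs have $|X_{ij}|>a/4$.

By Markov's inequality, some outcome has $|\mathcal A|\le17\cdot4^{-q}mn$ and contains at least half of the mask entries with $|X_e|>a$. Substituting this outcome into (3) proves the claim. ∎

A variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v/2}$ for all real $\lambda$.

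**Lemma A.3 (Norm bound).** *Fix $M$. If $A$ is supported on $M$ and has independent entries with variance proxy $\tau^2/d$, then $\mathbb E\|A\|_{2\to1}\le5\tau\sqrt n$.*

*Proof.* For $u\in\{\pm1\}^m$ and a unit vector $v$, the variable $u^\top Av$ has variance proxy $\tau^2$. Restricting $v$ to a $\frac12$-net of size $5^n$ loses a factor of at most two. The expectation is therefore at most $2\tau\sqrt{2\log(2^m5^n)}$. ∎

### A.2 Removing a low-rank part spreads out the code

The next lemma uses two devices from strong regularity lemmas: a pigeonhole over widely separated scales, and testing against powers of the structured part (see Gowers, 2010).

**Lemma A.4 (Encoder decomposition).** *Let $\gamma\in(0,1)$, and let $\Lambda:\mathbb N\to\mathbb N$ satisfy $\Lambda(c)\ge c\gamma^{-3}e^{2B^2c/\gamma}$. There is a finite set $I\subset\mathbb N$, depending only on $B,\gamma,\Lambda$, with the following property. Suppose $\Lambda(c)d\le m$ for all $c\in I$. For every $W$ there are $c\in I$, a subspace $V_0$ of dimension $s=cd$, and a function $y^0(h)\in\mathbb R^n$ such that, with $s'=\Lambda(c)d$:*

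1. $\mathbb E\|h_\perp-Wy^0\|_2^2\le m\big(\operatorname{err}(W)+O(\sqrt\gamma)\big)$;
2. *$y^0=x-v-z$, where $x\in\mathcal X$, $v\in V_0$, $\|v\|_2^2\le B^2n$ and $\mathbb E\|z\|_2^2\le\gamma n$;*
3. *$\mathbb E\,y^0(y^0)^\top\preceq(B^2n/s')I_n$ and $\mathbb E(y^0_j)^2\le B^2$ for all $j$;*
4. $\mathbb E\sum_j\omega(y^0_j)=O(\gamma^{1/4}+d^{-1/4})\,n$.

*Proof.* Choose a bias $b$ and a measurable encoder $x=x(h)$ with error at most $\operatorname{err}(W)+\gamma$. Let $\lambda_i$ and $\lambda_i'$ be the decreasing eigenvalues of $\mathbb Exx^\top$ and $\mathbb Ehh^\top$, padded with zeros. Their total is at most $(B^2+1)n$.

Set $c_0=1$ and $c_{q+1}=c_q+3\Lambda(c_q)$, and let $I$ consist of the first $\lceil(B^2+1)/\gamma\rceil$ terms. Some $c\in I$ satisfies
$$
\sum_{s<i\le s+3s'}(\lambda_i+\lambda_i')\le\gamma n. \tag{4}
$$
Let $V_0$ be spanned by the $s$ leading eigenvectors of $\mathbb Exx^\top$, and let $v$ be the projection of $x$ onto $V_0$.

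Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of the constant function and the $s'$ leading principal-component scores of both $x$ and $h$. Its rank is at most $3s'$. Applying it coordinatewise, put
$$
y^0=x-\Pi x,\qquad z=\Pi(x-v).
$$
Since $\Pi v=v$, we have $y^0=x-v-z$.

By Ky Fan's maximum principle, a projection of rank $3s'$ captures from a random vector at most the sum of the $3s'$ largest eigenvalues of its second-moment matrix. So (4) gives $\mathbb E\|z\|_2^2\le\gamma n$ and $\mathbb E\|\Pi h_\perp\|_2^2\le\gamma n$. This proves part 2. Part 1 follows from
$$
(\mathrm{Id}-\Pi)(h-b-Wx)=h_\perp-\Pi h_\perp-Wy^0 .
$$
Part 3 holds because $\mathrm{Id}-\Pi$ is a contraction that annihilates the $s'$ leading scores of $x$, and $\lambda_{s'+1}\le B^2n/s'$.

For part 4, write $v_j=a_j\cdot\xi$, where $\xi$ lists the nonzero scores among the leading $s$, normalised in $L^2(\mu)$. Since $v_j$ is an orthogonal projection of $x_j$ in $L^2(\mu)$, we have $\|a_j\|_2\le B$. The event $\mathcal G=\{\|\xi\|_2^2\le s/\gamma\}$ fails with probability at most $\gamma$. Put $R=B\sqrt{s/\gamma}$.

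Part 3 implies $\sum_j(\mathbb E\,y^0_jf)^2\le(B^2n/s')\,\mathbb Ef^2$ for every $f\in L^2(\mu)$. Apply this to the coordinates of $1_{\mathcal G}\,\xi^{\otimes p}$ and use Cauchy–Schwarz to obtain
$$
\Big|\mathbb E\,1_{\mathcal G}\sum_jy^0_jv_j^p\Big|\le\frac{nBR^p}{\sqrt{s'}}\qquad(p\ge1).
$$
Let $\zeta(u)=u(1-e^{-u^2/d})$. Summing its power series and using the lower bound on $\Lambda$ gives
$$
\Big|\mathbb E\,1_{\mathcal G}\sum_jy^0_j\zeta(v_j)\Big|\le\frac{nBRe^{R^2/d}}{\sqrt{s'}}\le B^2\gamma n.
$$
Now $v=x-z-y^0$ and $|\zeta(u)|\le\min\{|u|,u^2/\sqrt d\}$. Hence
$$
\mathbb E\,1_{\mathcal G}\sum_jv_j\zeta(v_j)=O(d^{-1/2}+\sqrt\gamma)\,n.
$$
The complement of $\mathcal G$ contributes at most $\gamma B^2n$. Since $u\zeta(u)\ge\frac12u^2\min\{u^2/d,1\}$, Cauchy–Schwarz yields $\mathbb E\sum_j\omega(v_j)=O(\gamma^{1/4}+d^{-1/4})n$. Finally, $\omega(x_j)\le B^3/\sqrt d$ and $\omega(z_j)\le z_j^2$, which proves part 4. ∎

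### A.3 A penalised free energy controls the code

**Parameters.** Fix $\alpha\in(0,\frac12)$. Choose $\delta\le\alpha^2$ so small that a uniform sign times an independent Bernoulli$(2\delta)$ variable has variance proxy $\alpha^2$. This is possible because $1-p+p\cosh u$ is at most $\exp(pe^Tu^2/2)$ for $|u|\le T$, and at most $\exp(u^2/T)$ for $|u|>T$.

Put $\theta=(1+\log(1/\delta))/\alpha$. Let $\ell\ge0$ be a mollification of $\ell_K$ with $\|\ell-\ell_K\|_\infty\le\alpha$ and three bounded derivatives. Constants in $O_\alpha(\cdot)$ may also depend on these choices.

Two further parameters, $L\ge1$ and $\Lambda$, will be chosen in Section A.4. Set $\gamma=(\alpha/L)^4$ and assume $d\ge1/\gamma$. **No implied constant depends on $L$ or $\Lambda$.**

The $n\times s$ matrices of operator norm at most one have a $\delta$-net, in that norm, of size at most $(3/\delta)^{ns}$. Let $\mathcal V_c$ be the set of their column spaces, so that $|\mathcal V_c|\le(3/\delta)^{cN}$. Given $W$, take $c,V_0,y^0$ from Lemma A.4. Choose $V\in\mathcal V_c$ with $\operatorname{dist}(v,V)\le\delta\|v\|_2$ for all $v\in V_0$. We say that $(c,V)$ is *associated with* $W$.

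**The free energy.** For any $c\in I$, $V\in\mathcal V_c$ and $A\in\mathbb R^{m\times n}$, write $r=h_\perp-Ay$ and define
$$
H(y)=\sum_i\ell(r_i)+\alpha\|y\|_2^2+\alpha^{-1}\operatorname{dist}(y,\mathcal X+V)^2+L\sum_j\omega(y_j).
$$
With $\nu$ the standard Gaussian measure on $\mathbb R^n$, put
$$
Z(A,Q)=\int e^{-\theta(H(y)+y^\top Qy)}\,d\nu(y),\qquad F(A,Q)=-\frac{\mathbb E_h\log Z(A,Q)}{\theta m}.
$$
The matrix $Q$ ranges over the compact convex set
$$
\mathcal Q=\{Q_1+Q_2:\ Q_1,Q_2\succeq0,\ \operatorname{tr}Q_1\le\alpha s',\ Q_2\text{ diagonal},\ \operatorname{tr}Q_2\le\alpha m\}.
$$
Angle brackets denote averages under the Gibbs measure with normalising constant $Z$. The Gibbs variational principle states that
$$
mF(A,Q)=\min_{\pi}\ \mathbb E_h\Big[\mathbb E_{y\sim\pi_h}\big(H(y)+y^\top Qy\big)+\theta^{-1}\mathrm{KL}(\pi_h\|\nu)\Big], \tag{5}
$$
where the minimum over conditional laws $\pi_h$ is attained by the Gibbs measure.

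**Lemma A.5 (Moment bounds).** *Let $(c,V)$ be associated with $W$, and let $y^1=y^0+\delta g$ with $g\sim\nu$ independent of $h$. For all $A$ and all $Q\in\mathcal Q$,*
$$
F(A,Q)\le\frac1m\mathbb E\sum_i\ell_K\big((h_\perp-Ay^1)_i\big)+O(\alpha). \tag{6}
$$
*Consequently there is a constant $C_0=O(1)$ such that*
$$
\mathbb E_h\Big\langle\alpha\|y\|_2^2+\alpha^{-1}\operatorname{dist}(y,\mathcal X+V)^2+L\sum_j\omega(y_j)+y^\top Qy\Big\rangle\le C_0m. \tag{7}
$$

*Proof.* Use the conditional law of $y^1$ in (5). Its relative entropy is at most $\frac12\|y^0\|_2^2+n\log(1/\delta)$, which contributes $O(\alpha)m$.

By Lemma A.4, the three penalties in $H$ contribute $O(\alpha)m$, $O((\delta^2+\gamma)/\alpha)m$ and $O(L\gamma^{1/4})m$. Each is $O(\alpha)m$. Part 3 of that lemma also gives
$$
\mathbb E\,(y^1)^\top Qy^1\le\alpha s'(B^2n/s'+\delta^2)+\alpha m(B^2+\delta^2)=O(\alpha)m.
$$
This proves (6). Since $\ell_K\le K^2$ and all terms in (5) are nonnegative, (7) follows. ∎

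Let $\phi=e^{-\theta\ell}$, $\psi_1=\phi'/\phi$ and $\psi_2=\phi''/\phi$. All three are bounded. Define
$$
D_{ij}=\langle\psi_1(r_i)y_j\rangle,\qquad T_{ij}=\langle\psi_2(r_i)y_j^2\rangle-D_{ij}^2 .
$$
The first and second derivatives of $\log Z$ in $A_{ij}$ are $-D_{ij}$ and $T_{ij}$.

**Lemma A.6 (Inserting one entry).** *If $|w|\le(\beta+1)/\sqrt d$, adding $w$ to $A_{ij}$ changes $\log Z$ by*
$$
-wD_{ij}+\tfrac12w^2T_{ij}+O_\alpha\big(\langle\omega(y_j)\rangle/d\big).
$$

*Proof.* Put $a=-wy_j$ and $q=\phi(r_i+a)/\phi(r_i)-1$. The change is $\log(1+\langle q\rangle)$. Since $\phi$ is bounded away from zero and has bounded derivatives,
$$
q=a\psi_1+\tfrac12a^2\psi_2+O_\alpha(\min\{|a|^3,a^2\}),
$$
$$
q-a\psi_1=O_\alpha(\min\{a^2,|a|\}),\qquad q=O_\alpha(\min\{|a|,1\}).
$$
Also $1+q$ is bounded away from zero, so
$$
\log(1+\langle q\rangle)=\langle q\rangle-\tfrac12\langle q\rangle^2+O_\alpha(\langle|q|^3\rangle).
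$$
Increasing functions of $|a|$ are positively correlated. Hence
$$
\langle q\rangle^2-\langle a\psi_1\rangle^2=O_\alpha\big(\langle|a|\rangle\langle\min\{a^2,|a|\}\rangle\big)=O_\alpha\big(\langle\min\{|a|^3,a^2\}\rangle\big).
$$
The claim follows from $\min\{|a|^3,a^2\}\le(\beta+1)^3\omega(y_j)/d$. ∎

### A.4 Proof of Theorem 3.1

We join the trained and scrambled decoders to a common Gaussian matrix and compare the free energies along the two paths.

*Proof.* Fix a $\beta$-flat $W$ and its associated pair $(c,V)$.

**Step 1: the two paths.** Round each entry of $W$ independently, without bias, to a neighbouring multiple of $\delta/\sqrt d$. Call the rounded values $w_e$. We condition on them until Step 5.

Give each slot an independent uniform clock $\tau_e\in[0,1]$. At time $t\in[\delta,1-\delta]$, call the slot *reserved* if $\tau_e\le\delta$, *active* if $\delta<\tau_e\le t$, and *hidden* otherwise.

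Let $W_t$ have entries $w_e$ on the active slots and zeros elsewhere. Let $G$ have independent centred Gaussian entries of variance $w_e^2/\delta$ on the reserved slots and zeros elsewhere. Define
$$
f(t)=\mathbb E_\tau\max_{Q\in\mathcal Q}\mathbb E_GF\big(W_t+\sqrt{1-\delta-t}\,G,\ Q\big),
$$
$$
\tilde f(t)=\mathbb E_{\tau,\sigma,G}F\big(W_t^\sigma+\sqrt{1-\delta-t}\,G,\ 0\big).
$$
Since $W_\delta=0$, we have $\tilde f(\delta)\le f(\delta)$.

The function being maximised is strictly concave in $Q$. Its maximiser $Q^*$ is therefore unique, and continuous in $t$ for a fixed assignment of statuses. Write $\bar D,\bar T$ for the averages of $D,T$ over $G$ and $h$ at $Q^*$. Given $c$, $V$, the statuses and the values $w_e$, these quantities do not depend on the rows of the hidden slots.

**Step 2: differentiation.** The expectation over clocks is a finite sum over assignments of statuses, and each hidden slot becomes active at rate $1/(1-t)$. Keeping $Q^*$ fixed bounds the effect of an activation from below.

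For fixed statuses, Gaussian integration by parts and (7) show that the maximum is Lipschitz in $t$. Wherever it is differentiable, its derivative is the partial derivative at $Q^*$. Lemma A.6 and (7) therefore give, for almost every $t$,
$$
f'(t)\ge\frac1{\theta m}\mathbb E_\tau\Big[\frac1{1-t}\sum_{e\text{ hidden}}w_e\bar D_e-\frac12\sum_e\Delta_e\bar T_e\Big]-O_\alpha(1/L), \tag{8}
$$
where
$$
\Delta_e=w_e^2\Big(\frac{1\{\tau_e>t\}}{1-t}-\frac{1\{\tau_e\le\delta\}}\delta\Big).
$$
For $\tilde f'$, the corresponding formula at $Q=0$ is an equality up to $O_\alpha(1/L)$. Its first sum vanishes in expectation, because the hidden signs are independent of the current matrix.

**Step 3: the second-order terms.** The entries of $\Delta$ are independent, centred and $O_\alpha(1/d)$. By Lemma A.3 and the column degree,
$$
\mathbb E_\tau\|\Delta\|_{2\to1}=O_\alpha(\sqrt{n/d}),\qquad\|\Delta\|_{1\to1}=O_\alpha(1).
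$$
The sum $\sum_e\Delta_e\bar T_e$ is a difference of two averages of expressions $u^\top\Delta p$. Here $\|u\|_\infty=O_\alpha(1)$ and $p_j=y_jy_j'$, where $y'$ is either $y$ or an independent sample from the same Gibbs measure.

Split $p=p^-+p^+$, with $p^-$ containing the entries of size at most $d/L$. Then
$$
\|p^-\|_2^2\le\frac dL\|p\|_1,\qquad\|p^+\|_1\le\sqrt L\sum_j\big(\omega(y_j)+\omega(y_j')\big).
$$
The bound (7) holds for every outcome of the clocks. It follows that $\mathbb E\big|\sum_e\Delta_e\bar T_e\big|=O_\alpha(m/\sqrt L)$ on both paths. In particular,
$$
|\tilde f'(t)|=O_\alpha(L^{-1/2}). \tag{9}
$$

**Step 4: the first-order terms.** Put $\Sigma=\mathbb E_{G,h}\langle yy^\top\rangle$ at $Q^*$. The gradient of $\mathbb E_GF$ in $Q$ is $\Sigma/m$. First-order optimality and (7) give
$$
\alpha s'\|\Sigma\|_{2\to2}+\alpha m\max_j\Sigma_{jj}=\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)=\operatorname{tr}(Q^*\Sigma)\le C_0m.
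$$
Define
$$
X=\frac{\bar D}{\|\psi_1\|_\infty\sqrt{C_0/\alpha}} .
$$
The bound on $\Sigma_{jj}$ makes $X$ a correlation matrix. Moreover, $\sum_j\bar D_{ij}^2\le\|\psi_1\|_\infty^2\|\Sigma\|_{2\to2}$ for each $i$, so
$$
\sum_{ij}X_{ij}^2\le\frac{mn}{\Lambda(c)d}. \tag{10}
$$

Put $\varepsilon=L^{-1/2}$ and $\mathcal A_t=\{(i,j):\sqrt d\,|X_{ij}|>\varepsilon\}$. By (10), this set has size at most $mn/(\varepsilon^2\Lambda(c))$.

For each $c\in I$, form one rule for every choice of $V\in\mathcal V_c$, slot statuses and rounded slot values. The rule outputs $\mathcal A_t$ as just defined. It outputs the empty set if the size bound fails or if $t\notin[\delta,1-\delta]$. This family is fixed before the mask is drawn, and its size has logarithm $O_\alpha(cN)$.

Choose $J$ so that $\sum_{q\ge J}1000(q+2)2^{-q}\le\varepsilon$. Then choose $\Lambda(c)$ large enough to meet the condition of Lemma A.4 and to make the bound of Lemma A.1, with $\lambda=\log(\varepsilon^2\Lambda(c))$, at most $\varepsilon2^{-J}N$.

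From now on, assume that the mask satisfies Lemma A.2, and Lemma A.1 for every $c\in I$. This event does not depend on $W$. Split the hidden slots according to whether $\sqrt d\,|X_e|$ lies in $[0,\varepsilon]$, in $(\varepsilon,2^J]$, or above $2^J$. The two lemmas give
$$
\int_\delta^{1-\delta}\frac1N\sum_{e\text{ hidden}}\sqrt d\,|X_e|\,dt\le3\varepsilon .
$$
Since $|w_e\bar D_e|=O_\alpha(|X_e|/\sqrt d)$, inequality (8) and Step 3 yield $f(1-\delta)\ge f(\delta)-O_\alpha(L^{-1/2})$. Combine this with (9) and $\tilde f(\delta)\le f(\delta)$. For $L$ large in terms of $\alpha$, we obtain
$$
\tilde f(1-\delta)\le f(1-\delta)+\alpha. \tag{11}
$$

**Step 5: the endpoints.** We now also average over the rounding. The matrix $A=W_{1-\delta}$ has independent entries, with mean $(1-2\delta)W$ and variances $O(\delta/d)$ on the mask. Lemma A.4 gives $\mathbb E\|Wy^0\|_2^2=O(m)$ and $\mathbb E\|y^0\|_2^2=O(m)$. Therefore
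$$
\mathbb E\|Ay^1-Wy^0\|_2^2=O(\delta)m.
$$
The function $\ell_K$ is $2K$-Lipschitz and satisfies $\ell_K(u)\le u^2$. By (6) and part 1 of Lemma A.4,
$$
\mathbb Ef(1-\delta)\le\operatorname{err}(W)+O(\alpha). \tag{12}
$$

At the scrambled endpoint, let $y^*$ be a nearest point to $y$ in the closed set $\mathcal X+V$. Then
$$
\|W^\sigma y^*-A^\sigma y\|_1\le\|W^\sigma\|_{2\to1}\operatorname{dist}(y,\mathcal X+V)+\|W^\sigma-A^\sigma\|_{2\to1}\|y\|_2 .
$$
By Lemma A.3, the first operator norm has expectation $O(\sqrt n)$. The matrix $W^\sigma-A^\sigma$ is a sum of signed rounding errors and signed omitted entries. Applying the lemma to each part, with our choice of $\delta$, bounds the expectation of its norm by $O(\alpha\sqrt n)$.

By (7), the displayed quantity thus has expected Gibbs average $O(\sqrt\alpha)m$. Equation (5) gives $mF(A^\sigma,0)\ge\mathbb E_h\langle\sum_i\ell(r_i)\rangle$. Using $y^*$ as the code, we conclude that
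$$
\operatorname{scr}_{s,V}(W)\le\mathbb E\tilde f(1-\delta)+O(\sqrt\alpha). \tag{13}
$$

Together, (11)–(13) give $\operatorname{scr}_{s,V}(W)\le\operatorname{err}(W)+O(\sqrt\alpha)$. Choose $\alpha$ so that the last term is at most $\eta$. This fixes $\delta,\theta,L,\gamma,J,\Lambda$ and $I$, in that order.

Finally, take $C\ge\max\{2,\ 1/\gamma,\ \max_{c\in I}\Lambda(c)\}$, large enough that $e^{-2n}+|I|e^{-dn}\le e^{-n}$ whenever $d\ge C$. All the assumptions on $d$ then hold, $s\le Cd$, and the mask event has the stated probability. ∎

### A.5 Corollaries and optimality

*Proof of Corollary 3.2.* If $|h_i|\le K/2$, the squared error after clipping is at most $\ell_K(h_i-\hat h_i)$. Otherwise it is at most $4h_i^2\le16h_i^4/K^2$. Average over $i$ and apply Theorem 3.1. ∎

The two results of Section 4 share one estimate.

**Lemma A.7 (Lower bound for scrambled decoders).** *If the codes are $k$-sparse and $\dim V\le s$, every $W$ satisfies*
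$$
\operatorname{scr}_{s,V}(W)\ge\frac1m\mathbb E\sum_i\min\Big\{(h_\perp)_i^2,\frac{K^2}2\Big\}-C_*K^2\sqrt{\frac{k\log(en/k)+s}m}.
$$

*Proof.* By the symmetry noted in Section 4.1, we may replace $u=h_\perp$ by $(\epsilon_iu_i)_i$, with independent uniform signs $\epsilon_i$. Condition on $h$ and $\sigma$. The possible outputs $z=W^\sigma(x+v)$ lie in a union of $\binom nk$ subspaces of dimension at most $k+s$. We have
$$
\ell_K(\epsilon_iu_i-z_i)=\frac{\ell_K(u_i-z_i)+\ell_K(u_i+z_i)}2+\epsilon_i\,\frac{\ell_K(u_i-z_i)-\ell_K(u_i+z_i)}2 .
$$
The first term is at least $u_i^2$ if neither argument is clipped, and at least $K^2/2$ otherwise.

As $z$ ranges over one subspace, the vectors obtained by clipping $u-z$ to $[-K,K]$ form a class of pseudo-dimension at most $k+s$. For a class of pseudo-dimension $q$ bounded by $K$, the expected supremum of the Rademacher sum is at most an absolute constant times $K\sqrt{mq}$. This follows from Dudley's entropy bound and the packing bound of Haussler (1995).

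The contraction principle (Ledoux and Talagrand, 1991) then bounds the expected supremum of the second term, summed over $i$, by an absolute constant times $K^2\sqrt{m(k+s)}$. By the bounded differences inequality, maximising over the subspaces adds at most $K^2\sqrt{2m\log\binom nk}$. ∎

*Proof of Corollary 4.1.* Combine Lemma A.7 with Theorem 3.1. ∎

*Proof of Proposition 4.2.* Let $U\in\{\pm1\}^{m\times r}$ consist of $r$ columns of a Hadamard matrix. Put $h=U\xi/\sqrt r$, with $\xi$ uniform on $\{\pm1\}^r$.

For part 1, let $k'=r\lfloor k/r\rfloor\ge k/2$. Give the first $k'$ columns labels $q(j)\in[r]$, using each label equally often. For these columns set
$$
W_{ij}=\frac{M_{ij}U_{i,q(j)}}{\sqrt d},\qquad x_j=\frac m{k'}\sqrt{\frac rd}\;\xi_{q(j)} .
$$
Give the other columns arbitrary signs and zero coefficients. Then $x\in\mathcal X$. Over the mask, $(Wx)_i$ has mean $h_i$ and variance at most $mr/(k'd)\le1/16$. Markov's inequality proves part 1.

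For part 2, the matrix $\mathbb Ehh^\top$ has $r$ nonzero eigenvalues, all equal to $m/r$. Hence $h_\perp=UP\xi/\sqrt r$ for an orthogonal projection $P$ of rank $r-s$. This gives $\mathbb E\|h_\perp\|_2^2\ge m/2$.

Each coordinate of $h_\perp$ is a Rademacher sum of variance at most one, so $\mathbb E(h_\perp)_i^4\le3\,\mathbb E(h_\perp)_i^2$. Since $\min\{u^2,2\}\ge u^2-u^4/8$, the first term in Lemma A.7 is at least $5/16$. Since $s\le k$, the subtracted term is at most $1/16$ when $k/m$ is small enough in terms of $\kappa$. ∎
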